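\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\newcommand{\Cs}{\mathscr{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Vmax}{V_{\mathrm{Max}}}
\newcommand{\Vmin}{V_{\mathrm{Min}}}

\title{Cycle Patterns and Positional Determinacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cycle pattern gives a sign to each directed cycle of a digraph, and so names a winner for each pair of positional strategies.
We call a pattern \emph{determined} if, on every subgraph without sinks, for every division of its vertices between the two players and from every start vertex, one player has a winning positional strategy.
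Patterns induced by edge weights are determined. We ask which others are.

We show that a pattern is determined if and only if it is determined on every union of two cycles, and we express this as an exchange axiom.
We also classify the minimal patterns that are not determined.
After contracting forced edges, each consists either of two Hamiltonian cycles whose sign differs from that of all other cycles, or of a cycle with doubled edges carrying a uniform oriented matroid.
Finally, we characterize determinacy by contractibility in the faces of the cycle polytope, and we prove that the corresponding property of real payoffs without ties, given by Boolean circuits, is coNP-complete.
\end{abstract}

\section{Introduction}

Loho, Maat and Skomra \cite{LMS} define a \emph{cycle pattern} as an assignment of signs to the directed cycles of a digraph.
The pattern is \emph{realizable} if these are the signs of the cycle weights for some weight function on the edges.
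Every pattern defines a game.
The vertices are divided between two players, Max and Min, and each player selects one outgoing edge at each of their vertices.
The selected edges lead from the start vertex into a cycle, and Min wins exactly when that cycle is negative.

For a realizable pattern, one player has a selection that wins against all selections of the opponent.
This is the positional determinacy of mean payoff games \cite{EM}.
It is remarked in \cite[Section~4.2]{LMS} that a game from a non-realizable pattern may have no value, and the matter is not pursued there.
We take it up and ask:
\begin{center}
\emph{Which cycle patterns satisfy the determinacy theorem?}
\end{center}
Realizability passes to subgraphs and does not depend on who owns which vertex.
We therefore ask for determinacy on all subgraphs and for all divisions of the vertices, and we call such patterns \emph{determined}.

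The question is suggested by the analogy with oriented matroids drawn in \cite{LMS}.
Oriented matroids can be axiomatized as the systems of signs for which Farkas' lemma survives, whether or not they come from a matrix.
Determined patterns are the systems of signs for which the duality theorem of mean payoff games survives.

\subsection{An axiom for positional determinacy}

The definition ranges over all subgraphs, divisions and strategies.
Our main result, Theorem~\ref{thm:main}, reduces it to a condition on two cycles.
Counting zero cycles as positive, a pattern is determined if and only if it satisfies the following.
\begin{quote}
\textbf{Exchange axiom.}
If the union of two cycles contains cycles of both signs, then the edges of the two cycles, counted with multiplicity, can be split into cycles among which both signs occur.
\end{quote}
By \cite[Section~2.2]{LMS}, a pattern is realizable exactly when no nonempty multiset of edges splits both into positive cycles and into negative cycles.
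Theorem~\ref{thm:main} shows that a determined pattern may have such multisets, provided each has a third splitting that uses both signs.
This leaves much room: the number of determined patterns can be doubly exponential in the size of the graph (Example~\ref{ex:many}).

Behind the axiom is a complete list of the minimal patterns that are not determined (Theorem~\ref{thm:classification}).
There are two families, and one of them consists of uniform oriented matroids.
Thus oriented matroids, which motivate cycle patterns in \cite{LMS}, appear here as forbidden substructures.

We draw several consequences.
Determinacy is unchanged when all edges are reversed, and it can be tested in time polynomial in the size of the list of cycles.
It is equivalent to the positive part of every face of the cycle polytope being empty or contractible (Theorem~\ref{thm:topology}).
For real payoffs on cycles without ties, it is equivalent to a local improvement property (Theorem~\ref{thm:payoffs}).

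It matters that we quantify over all divisions of the vertices.
For one fixed division, unions of two cycles do not suffice (Example~\ref{ex:fixed}).

\subsection{Related work}

Games decided by the first cycle of a play were used in \cite{EM} and \cite{BSV}.
Aminof and Rubin \cite{AR} observed that such games need not be positionally determined.
They characterized the properties of label sequences that give positional determinacy on \emph{all} arenas, and they gave a sufficient condition for a single arena in terms of infinite plays.
Gimbert and Zielonka \cite{GZ} characterized the preferences on infinite plays that are positional on all finite arenas.
Our characterization is for one given digraph, and it uses no information about walks other than simple cycles.
It includes patterns that violate the closure conditions of \cite{AR} (Example~\ref{ex:multiplexer}).

Boros, Gurvich, Makino and Shao \cite{BGMS} treat a complementary question for symmetric digraphs: they fix the division of the vertices and ask for solvability under all payoffs on the cycles.
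The model for a local criterion is Shapley's theorem that a matrix has a saddle point whenever all its $2\times2$ submatrices do \cite{Sh}.

On a cycle with doubled edges, a pattern is a Boolean function, and it is determined exactly when its positive set is \emph{lopsided} in the sense of Lawrence \cite{La}.
On these graphs the exchange axiom is his criterion of total asymmetry.
The link between lopsided sets and uniform oriented matroids is also his.
The part of Section~\ref{sec:lopsided} that concerns cubes is a version of his theory, with proofs included for convenience.
What is new is the passage to arbitrary digraphs, in particular Proposition~\ref{prop:necklace}.

Lopsided sets were connected with games on graphs by Maat \cite{Ma} and by Chepoi and Maat \cite{CM}.
They show that the winning strategies in a mean payoff game form a lopsided (or ample) set.
Those results start from a weighted game, whereas we characterize determinacy without weights.
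The strongly polynomial algorithms for mean payoff games announced in 2026 (see \cite{Co} and its references) also take weights as input, and we do not use them.

\subsection{Outline of the paper}

Section~\ref{sec:determined} proves the characterization and the classification, and gives examples.
Section~\ref{sec:geometry} contains the geometric characterization.
Section~\ref{sec:complexity} treats recognition problems and real payoffs.
Section~\ref{sec:discussion} lists what remains open.

\section{Determined cycle patterns}\label{sec:determined}

\subsection{Basics}

\subsubsection{Terminology}

Let $G=(V,E)$ be a finite digraph, with loops and parallel edges allowed.
All cycles are directed and simple.
We write $\Cs$ for the set of cycles and $\chi(C)\in\{0,1\}^E$ for the characteristic vector of $C$.

In \cite{LMS} a pattern takes values in $\{-,0,+\}$, and zero cycles are won by Max.
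We replace $0$ by $+$, so a \emph{cycle pattern} is a function $\psi\colon\Cs\to\{-,+\}$.
A realizable pattern stays realizable under this replacement, since we can add a small constant to all weights.
A subgraph, or a sequence of cycles, is \emph{mixed} if it contains cycles of both signs.

A \emph{circulation} is a vector $x\in\ZZ_{\ge0}^E$ with equal inflow and outflow at every vertex.
A \emph{decomposition} of $x$ is a sequence of cycles with $\sum_i\chi(C_i)=x$.
Any sequence with $\sum_i\chi(C_i)\le x$ extends to a decomposition, because the difference is again a circulation.

A \emph{subarena} is a nonempty subgraph $H$ without sinks, together with a partition $V(H)=\Vmax\sqcup\Vmin$.
A \emph{strategy} of a player selects an outgoing edge in $H$ at each of their vertices.
Deleting the other outgoing edges at these vertices gives the graph $H_\sigma$ of the strategy $\sigma$.
A strategy $\sigma$ of Max \emph{wins from} $v$ if all cycles reachable from $v$ in $H_\sigma$ are positive.
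For Min they must all be negative.

\begin{definition}
The pattern $\psi$ is \emph{determined} if, in every subarena and from every vertex, one of the players has a winning strategy.
It is \emph{determined on} a subgraph if its restriction to that subgraph is determined.
An \emph{obstruction} is an inclusion-minimal subgraph on which $\psi$ is not determined.
\end{definition}

Let $H$ be a subgraph without sinks.
A \emph{profile} selects an outgoing edge at every vertex of $H$.
The set $\Pi(H)$ of profiles is a Cartesian product.
Its nontrivial factors belong to the \emph{branching} vertices, those of out-degree at least two.
Edges leaving other vertices are \emph{forced}.

Let $f_v(s)$ be the sign of the cycle reached from $v$ in the profile $s$.
A cycle together with a shortest path leading to it extends to a profile.
Hence a strategy $\sigma$ of Max wins from $v$ exactly when $f_v(\sigma,\tau)=+$ for all strategies $\tau$ of Min, and similarly for Min.

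Suppose that $H$ is strongly connected and that its set $B$ of branching vertices is nonempty.
Starting along an edge that leaves $u\in B$ and following forced edges, we arrive at a first vertex $v\in B$.
The \emph{reduced graph} $K$ has vertex set $B$ and one edge $(u,v)$ for each such route.
It is strongly connected, and the routes cover all edges of $H$.
Two routes with a common inner vertex have the same end.
Therefore the cycles of $K$ correspond bijectively to those of $H$, and so do the profiles.
We identify them.

A \emph{necklace} is a directed cycle in which every edge is replaced by two parallel edges.
Every profile of a necklace is a Hamiltonian cycle.

\subsubsection{Lopsided functions}\label{sec:lopsided}

Let $A=\prod_{i\in B}A_i$ be a finite product of nonempty finite sets, and let $f\colon A\to\{-,+\}$.
A \emph{box} is a product of nonempty subsets of the factors.
It is \emph{positive} or \emph{negative} if $f$ has that sign on all its points.

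Given a box and a partition $B=S\sqcup T$, Max \emph{wins} if some choice of the coordinates in $S$ gives $+$ for all choices of the coordinates in $T$.
Min \emph{wins} if some choice on $T$ gives $-$ for all choices on $S$.
All choices are made within the box.
We call $f$ \emph{tight} on the box if every partition has a winner, and \emph{lopsided} if it is tight on every box.

The boxes of $\Pi(H)$ are the spanning subgraphs of $H$ without sinks.
So if $\psi$ is determined, all functions $f_v$ are lopsided.

If all factors have two elements, we identify $A$ with the cube $\{-1,1\}^B$.
A \emph{$Z$-face} is a box $Q$ whose set of free coordinates is $Z$, and $Q(i)$ denotes its value at $i\notin Z$.
Its \emph{antipode} is $-Q$.
The function $f$ is \emph{even} if $f(-s)=f(s)$ for all $s$.
We write $Z+i$ and $Z-i$ for adding and removing an element.

\begin{lemma}\label{lem:grow}
Let $Q\neq Q'$ be positive $Z$-faces, and let $f$ be lopsided on the smallest face $F$ containing both.
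Then $Q$ lies in a positive $(Z+d)$-face for some $d\notin Z$.
In particular, an even lopsided function on a cube is constant.
\end{lemma}
\begin{proof}
Let $D$ be the set of coordinates in which $Q$ and $Q'$ differ.
Replacing $Q'$ and shrinking $F$, we may assume that no positive $Z$-face differs from $Q$ in a nonempty proper subset of $D$.

Choose $d\in D$, and on $F$ give $Z+d$ to Min and the rest to Max.
Every choice of Min extends to a point of $Q$ or of $Q'$, so Min does not win.
Hence Max wins, and $F$ contains a positive $(Z+d)$-face $R$.
The half of $R$ with value $Q(d)$ at $d$ is a positive $Z$-face that differs from $Q$ only within $D-d$.
So it equals $Q$.

If $f$ is even, lopsided and not constant, apply this to a maximal positive face $Q$ and to $-Q$ to get a contradiction.
\end{proof}

\begin{lemma}\label{lem:minimal}
Let all factors of $A$ have at least two elements.
Suppose that $f$ is tight on every proper box, and that nobody wins on $A$ for the partition $(S,T)$.
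Put $k=|B|$ and $r=|T|$.
Then $1\le r\le k-1$, all factors have exactly two elements, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item There is no positive face of dimension $r$ and no negative face of dimension $k-r$.
\item For each $Z$ of size $r-1$ there are exactly two positive $Z$-faces, $P_Z$ and $-P_Z$.
For each $Z$ of size $k-r-1$ there are exactly two negative $Z$-faces, and they are antipodal.
\item The faces in (b) cover the cube. In particular, $f$ is even and not constant.
\end{enumerate}
\end{lemma}
\begin{proof}
A game with only one player has a winner, so $S$ and $T$ are nonempty.

Fix $i\in S$ and $a\in A_i$.
Max wins on neither of the proper boxes $\{s_i=a\}$ and $\{s_i\ne a\}$, since Max would then win on $A$.
So Min wins on both.
Let $y$ and $y'$ be any winning choices for the two boxes, and consider the box
\[
\prod_{h\in S}A_h\times\prod_{j\in T}\{y_j,y'_j\}.
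\]
Here every choice of Max loses to $y$ or to $y'$, and a winning choice of Min would also win on $A$.
So nobody wins, and this box is $A$.
Thus $|A_j|=2$ for $j\in T$, and $y'=-y$.
As $y$ and $y'$ were arbitrary, both are unique.

The same argument applies with the players exchanged.
We conclude that $A$ is a cube.
Moreover, for $i\in S$ the negative $(S-i)$-faces form one antipodal pair, and for $j\in T$ the positive $(T-j)$-faces form one antipodal pair.

A positive $(T-j+i)$-face would contain two positive $(T-j)$-faces that agree at $j$, so there is none.
Likewise there is no negative $(S-i+j)$-face.
Hence nobody wins for the partition $(S-i+j,\,T-j+i)$.
By repeated exchanges, nobody wins for any partition that gives $r$ coordinates to Min.
This is (a), and applying the previous paragraph to all these partitions gives (b).

For (c), let $Q$ be a maximal positive face, with free set $Z$, and suppose that $|Z|\le r-2$.
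Take $Z'\supset Z$ of size $r-1$.
The faces $\pm P_{Z'}$ contain at least four positive $Z$-faces.
One of them differs from both $Q$ and $-Q$, so it lies in a proper face together with $Q$.
Lemma~\ref{lem:grow} now contradicts the maximality of $Q$.
So $Q=\pm P_Z$.
Negative faces are treated in the same way.
\end{proof}

\subsection{The shape of an obstruction}\label{sec:shape}

Throughout this subsection, $H$ is an obstruction.
We first show that the start vertex plays no role in $H$.

\begin{lemma}\label{lem:obstruction}
The graph $H$ is strongly connected.
All functions $f_v$ are equal to one function $f$, and $f$ satisfies the hypotheses of Lemma~\ref{lem:minimal} with $B$ the set of branching vertices.
In particular, every cycle contained in a profile $s$ has sign $f(s)$.
\end{lemma}
\begin{proof}
By minimality, $H$ has no sinks and has a partition for which some vertex is won by nobody.
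Fix this partition.

We begin with a standard gluing argument.
Choose a strategy $\sigma$ of Max for which the set $W^+$ of vertices from which it wins is maximal.
No edge of $H_\sigma$ leaves $W^+$.
So if $\sigma'$ agrees with $\sigma$ on $W^+$, then $\sigma'$ wins from $W^+$, and also from each other vertex that reaches only positive cycles in $H_{\sigma'}-W^+$.
By maximality, $W^+$ therefore contains every vertex from which Max can win.
Define $W^-$ likewise for Min, and let $U\ne\emptyset$ be the set of remaining vertices.

A Max vertex in $U$ has no edge to $W^+$, and not all its edges go to $W^-$.
The symmetric statement holds for Min.
Hence the induced subgraph $H[U]$ is a subarena.
If Max won from a vertex in $H[U]$, then adding $\sigma$ on $W^+$ would give a win in $H$, since Min can leave $U$ only towards $W^+$.
The same holds for Min.
So nobody wins from any vertex of $H[U]$, and minimality gives $U=V(H)$.

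A strongly connected component with no leaving edges is now a subarena in which nobody wins.
So it equals $H$.

Proper boxes of $\Pi(H)$ are proper subgraphs, on which $\psi$ is determined.
Thus Lemma~\ref{lem:minimal} applies to every $f_v$.
In particular, $\Pi(H)$ is a cube and every $f_v$ is even.
Given a profile $s$, each edge $(u,v)$ belongs to $s$ or to $-s$.
In either case evenness gives $f_u(s)=f_v(s)$.
Since $H$ is connected, all $f_v$ coincide.
\end{proof}

Let $K$ be the reduced graph of $H$, and let $k$, $r$ and $P_Z$ be as in Lemma~\ref{lem:minimal}.
Every vertex of $K$ has out-degree two.
We regard faces of the cube as spanning subgraphs of $K$.
By Lemma~\ref{lem:obstruction}, a face is positive exactly when all its cycles are positive, and likewise for negative faces.

The profiles containing a given cycle of length $\ell$ in $K$ form a face of dimension $k-\ell$.
So Lemma~\ref{lem:minimal}(a) gives
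\begin{equation}\label{eq:length}
\ell\ge k-r+1\ \text{ for positive cycles},\qquad \ell\ge r+1\ \text{ for negative cycles}.
\end{equation}
In particular, $K$ has no loops.

\begin{lemma}\label{lem:free}
Let $Q$ be one of the faces in Lemma~\ref{lem:minimal}(b).
If $X\subseteq B$ induces an acyclic subgraph of $K$, and no edge of $Q$ enters $X$ from outside, then all coordinates in $X$ are free in $Q$.
Moreover, every vertex of $K$ has in-degree two.
\end{lemma}
\begin{proof}
Adding to $Q$ all edges with tail in $X$ creates no new cycle.
So the resulting face has the same sign as $Q$, and it equals $Q$ by Lemma~\ref{lem:minimal}(a).

Suppose that $v$ has only one incoming edge, with tail $u$.
Since $r-1\le k-2$, there is a set $Z$ of size $r-1$ avoiding $u$ and $v$.
One of $\pm P_Z$ omits the edge $(u,v)$, and the first claim gives $v\in Z$, a contradiction.
So all in-degrees are at least two.
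Their sum is $2k$, so they all equal two.
\end{proof}

The next statement is the main step.
It shows that the cycles of a digraph can support the structure of Lemma~\ref{lem:minimal} with $2\le r\le k-2$ in only one way.

\begin{proposition}\label{prop:necklace}
If $2\le r\le k-2$, then $K$ is a necklace.
\end{proposition}
\begin{proof}
Reversing all signs replaces $r$ by $k-r$, so we may assume $r\le k-r$.
By \eqref{eq:length}, all cycles of $K$ have length at least three.
Call a vertex a \emph{junction} if its two incoming edges have different tails.
As $K$ is strongly connected and all in- and out-degrees are two, it suffices to show that there is no junction.

\smallskip
\emph{Step 1: a sign identity.}
For $|Z|=r-1$ and distinct $a,b\notin Z$, put
\[
[ab\mid Z]=P_Z(a)P_Z(b).
\]
This does not depend on which of the two positive $Z$-faces is called $P_Z$.
Clearly $[ab\mid Z][bc\mid Z]=[ac\mid Z]$.

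Let $N$ be one of the two negative faces whose set of fixed coordinates is $Z+a+b$.
It is disjoint from $P_Z$ and from $-P_Z$, and only $a$ and $b$ are fixed in both $N$ and $P_Z$.
Therefore
\begin{equation}\label{eq:orth}
N(a)N(b)=-[ab\mid Z].
\end{equation}

Now let $|Y|=r-2$, and let $a,b,c,d\notin Y$ be distinct.
Applying \eqref{eq:orth} three times to a negative face with fixed set $Y+a+b+c$ gives
\[
[ab\mid Y+c]\,[bc\mid Y+a]\,[ca\mid Y+b]=-1.
\]
Multiplying by the same identity with $d$ in place of $c$, we obtain
\begin{equation}\label{eq:sym}
[ab\mid Y+c]\,[ab\mid Y+d]=[cd\mid Y+a]\,[cd\mid Y+b].
\end{equation}

\smallskip
\emph{Step 2: the constraint at a junction.}
Let $v$ be a junction with in-neighbours $a,b$, and let $Z$ be a set of size $r-1$ avoiding $a$ and $b$.
We claim that
\begin{equation}\label{eq:junction}
v\text{ has in-degree one in }P_Z\quad\Longleftrightarrow\quad v\notin Z.
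\end{equation}
If the in-degree is zero or two, then one of $\pm P_Z$ has no edge into $v$, and Lemma~\ref{lem:free} gives $v\in Z$.
If the in-degree is one, take $N$ as in \eqref{eq:orth}.
It differs from $P_Z$ at exactly one of $a$ and $b$, so one of $\pm N$ has no edge into $v$.
By Lemma~\ref{lem:free}, the coordinate $v$ is free in $N$, and hence $v\notin Z$.
This proves the claim.

It follows that $[ab\mid Z]$ takes one value for all $Z$ containing $v$, and the opposite value for all $Z$ avoiding $v$.

\smallskip
\emph{Step 3: there is no junction.}
Suppose that $u$ is a junction with in-neighbours $a,b$.
Since cycles have length at least three, no out-neighbour of $u$ lies in $\{a,b,u\}$.

Assume first that both edges leaving $u$ end in the same vertex $v$.
As $1\le r-1\le k-3$, we can choose $Z$ containing $u$ and avoiding $a,b,v$.
By \eqref{eq:junction}, one of $\pm P_Z$ has no edge into $u$.
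It then has no edge entering $\{u,v\}$, because both edges into $v$ come from $u$.
Lemma~\ref{lem:free} gives $v\in Z$, a contradiction.

So $u$ has distinct out-neighbours $v_1,v_2$, and both are junctions.
Let $c\neq u$ be the other in-neighbour of $v_i$, and suppose that $c\notin\{a,b\}$.
As $0\le r-2\le k-4$, we can choose $Y$ of size $r-2$ avoiding $a,b,u,c$.
Step~2 at the junction $u$ gives
\[
[ab\mid Y+u]\,[ab\mid Y+c]=-1.
\]
The vertex $v_i$ lies in both or neither of $Y+a$ and $Y+b$, so Step~2 at $v_i$ gives
\[
[uc\mid Y+a]\,[uc\mid Y+b]=1.
\]
This contradicts \eqref{eq:sym}.

Hence all six edges entering $u,v_1,v_2$ have their tails in $\{a,b,u\}$, and they are exactly the edges leaving $a,b,u$.
The vertices $a,b,u,v_1,v_2$ are distinct, so $k\ge5$ and $k-r\ge3$.
Thus $1\le r-1\le k-4$, and we can choose $Z$ containing $v_1$ and avoiding $a,b,u,v_2$.
The face $P_Z$ contains exactly three of the six edges.
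By \eqref{eq:junction}, exactly one enters $u$ and exactly one enters $v_2$.
So exactly one enters $v_1$, which contradicts \eqref{eq:junction}.
\end{proof}

\begin{corollary}\label{cor:two}
The graph $K$ is the edge-disjoint union of two Hamiltonian cycles $C_1,C_2$, and hence $H=C_1\cup C_2$.
If $r=1$ they can be chosen as the only positive cycles, and if $r=k-1$ as the only negative cycles.
\end{corollary}
\begin{proof}
If $r=1$, there are exactly two positive profiles $s$ and $-s$, and all positive cycles are Hamiltonian by \eqref{eq:length}.
So $s$ and $-s$ are Hamiltonian cycles, and no other cycle is positive.
The case $r=k-1$ is symmetric.
Otherwise $K$ is a necklace, and any two antipodal profiles will do.
\end{proof}

\subsection{Characterizing determinacy}

We can now answer the question from the introduction.

\begin{theorem}\label{thm:main}
For a cycle pattern $\psi\colon\Cs\to\{-,+\}$, the following statements are equivalent.
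\begin{enumerate}
\item The pattern $\psi$ is determined.
\item The pattern $\psi$ is determined on $C_1\cup C_2$ for all cycles $C_1,C_2$.
\item \textup{(Exchange axiom.)} If $C_1,C_2$ are cycles and $C_1\cup C_2$ is mixed, then $\chi(C_1)+\chi(C_2)$ has a mixed decomposition.
\item Every circulation with mixed support has a mixed decomposition.
\end{enumerate}
\end{theorem}
\begin{proof}
The implications $(1\implies2)$ and $(4\implies3)$ are immediate, and $(2\implies1)$ is Corollary~\ref{cor:two}.

\smallskip
$(3\implies1)$
Suppose that there is an obstruction $H=C_1\cup C_2$, with $C_1,C_2$ as in Corollary~\ref{cor:two}.
It is mixed, because $f$ is not constant.
Each edge leaving a branching vertex has multiplicity one in $\chi(C_1)+\chi(C_2)$.
So two members $C,D$ of a decomposition never leave a branching vertex by the same edge.
Hence there is a profile $s$ with $C\subseteq s$ and $D\subseteq -s$, and
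\[
\psi(C)=f(s)=f(-s)=\psi(D).
\]
Thus no decomposition is mixed, and the exchange axiom fails.

\smallskip
$(1\implies4)$
Suppose that $x$ has mixed support and no mixed decomposition.
Form a graph $G'$ from the support by replacing each edge $e$ with $x_e$ parallel copies.
Give each cycle of $G'$ the sign of its image in $G$.
In $G'$, in-degrees equal out-degrees.
Two edge-disjoint cycles of $G'$ extend to a decomposition of $x$, so they have the same sign.
If $G'$ had several components, all cycles would therefore have the same sign.
So $G'$ is connected, and hence strongly connected.

Fix a vertex $v$, and let $g=f_v$ on $\Pi(G')$.
This function is not constant.
It is lopsided, because it arises from a lopsided function by duplicating elements of the factors.

Let $s,t$ be profiles that differ at every branching vertex, and let $C,D$ be the cycles they reach from $v$.
If $C$ and $D$ share an edge, then its tail has out-degree one, and hence in-degree one.
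So they also share the preceding edge, and continuing backwards gives $C=D$.
Thus $C$ and $D$ are equal or edge-disjoint, and in both cases $g(s)=g(t)$.

If two profiles agree at all vertices of out-degree two, then some profile differs from both of them at every branching vertex.
So $g$ depends only on the vertices of out-degree two, and it is even as a function of these.
Fixing the other coordinates gives an even, lopsided, non-constant function on a cube.
This contradicts Lemma~\ref{lem:grow}.
\end{proof}

Following \cite{LMS}, a \emph{non-realizability witness} consists of positive cycles $C_1,\dots,C_p$ and negative cycles $D_1,\dots,D_q$, where $p,q\ge1$ and $\sum_i\chi(C_i)=\sum_j\chi(D_j)$.

\begin{corollary}\label{cor:witness}
A pattern that is not determined has a non-realizability witness with $p=2$ or $q=2$.
In particular, realizable patterns are determined.
\end{corollary}
\begin{proof}
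Let $C_1,C_2$ violate the exchange axiom.
They have the same sign, and their union contains a cycle $D$ of the other sign.
Extend $D$ to a decomposition of $\chi(C_1)+\chi(C_2)$.
This decomposition is not mixed, so all its members have the sign of $D$.
\end{proof}

The last assertion recovers the determinacy theorem of \cite{EM} for the sign of the value, which we have not used so far.

The next consequence is hard to see from the definition, since reversing the edges changes the strategies completely.

\begin{corollary}
A pattern is determined on $G$ if and only if it is determined on the digraph obtained by reversing all edges.
\end{corollary}
\begin{proof}
The exchange axiom is the same for both digraphs.
\end{proof}

\subsection{Obstructions and oriented matroids}

We use the following standard facts; see \cite[Section~3.4]{BLSWZ}.
Let $|B|=k$ and $1\le r\le k-1$.
A \emph{uniform oriented matroid} of rank $r$ on $B$ is given by a pair of opposite sign vectors on each subset of size $r+1$, the \emph{circuits}, and a pair on each subset of size $k-r+1$, the \emph{cocircuits}.
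The only requirement is that each circuit and each cocircuit agree in one common coordinate and disagree in another.
The \emph{topes} are the points of $\{-1,1\}^B$ that extend no circuit.
In particular, every point extending a cocircuit is a tope.

The \emph{painting property} states the following.
Let $B=I\sqcup S\sqcup T$ with $I\neq\emptyset$, and let $z\in\{-1,1\}^I$.
Then there is a circuit supported in $I\cup T$, or a cocircuit supported in $I\cup S$, that nowhere disagrees with $z$.

\begin{theorem}\label{thm:classification}
A subgraph $H$ is an obstruction if and only if it is strongly connected, it has $k\ge2$ branching vertices, and its reduced graph $K$ is of one of the following types.
\begin{enumerate}[label=\textup{(\Roman*)}]
\item $K$ is the edge-disjoint union of two Hamiltonian cycles of the same sign, and all other cycles have the opposite sign.
\item $K$ is a necklace, and its positive cycles, read as points of $\{-1,1\}^k$, are the topes of a uniform oriented matroid of rank $r$ with $2\le r\le k-2$.
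\end{enumerate}
\end{theorem}
\begin{proof}
Let $H$ be an obstruction.
If $r\in\{1,k-1\}$, it has type (I) by Corollary~\ref{cor:two}.
Otherwise $K$ is a necklace by Proposition~\ref{prop:necklace}.
Take the fixed parts of the positive faces in Lemma~\ref{lem:minimal}(b) as cocircuits, and those of the negative faces as circuits.
A positive face is disjoint from each negative face and from its antipode, which is the required condition.
By Lemma~\ref{lem:minimal}(c), the topes are exactly the positive points.

Conversely, let $H=C_1\cup C_2$ have type (I), say with $C_1,C_2$ positive.
As $k\ge2$, there is a third profile, and it contains a negative cycle.
A decomposition of $\chi(C_1)+\chi(C_2)$ that contains one of $C_1,C_2$ consists of just these two.
So the exchange axiom fails on $H$.
A proper subgraph has at most one positive cycle.
Weight $1$ on that cycle and weight $-|V|$ elsewhere realize its pattern, which is therefore determined.

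Let $H$ have type (II).
Each $f_v$ is the sign function of the topes, which is even and not constant.
By Lemma~\ref{lem:grow}, $\psi$ is not determined on $H$.
A nonempty proper subgraph without sinks contains a cycle, and hence all $k$ branching vertices of $H$.
It omits an edge leaving one of them, since otherwise it would contain all routes.
So its profiles form a face on which a nonempty set $I$ of coordinates is fixed.
Let Max and Min own the free coordinates $S$ and $T$, and apply the painting property.
A circuit gives a winning strategy for Min, and a cocircuit gives one for Max.
\end{proof}

Both shapes occur in the hardness proofs of \cite{LMS}.
The reduction in Section~3.1 there produces a bidirected cycle of type (I), and the $\Sigma_2^P$-hardness proof in Section~4.2 there takes place on a necklace.

\subsection{Examples}

On a necklace, the exchange axiom says that every face on which $\psi$ is not constant has two opposite corners with different signs.

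\begin{example}\label{ex:multiplexer}
On the necklace with three vertices, let $\psi(x,y,z)$ be the sign of $y$ if $x=1$, and the sign of $z$ if $x=-1$.
The axiom holds on the whole cube by the pair $\pm(1,1,1)$, and it is easily checked on the proper faces.
So $\psi$ is determined.

It is not realizable.
The cycles $\pm(1,1,-1)$ are positive, the cycles $\pm(1,-1,1)$ are negative, and each pair uses every edge once.
Moreover, concatenating the first pair and rotating by one edge gives a concatenation of the second pair.
So $\psi$ does not come from a property of label sequences with the closure conditions of \cite{AR}, namely closure under rotation together with closure of the property and its complement under concatenation.
\end{example}

\begin{example}\label{ex:many}
On the necklace with $k$ vertices, every monotone Boolean function satisfies the axiom, because the smallest and largest corners of a face are opposite.
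So there are at least $2^{\binom{k}{\lfloor k/2\rfloor}}$ determined patterns.
By the weight bound in \cite[Section~2.2]{LMS}, only $2^{O(k^2\log k)}$ patterns are realizable.
\end{example}

Our last example shows that the implication $(2\implies1)$ of Theorem~\ref{thm:main} has no analogue for one fixed partition.

\begin{example}\label{ex:fixed}
Take the vertex set $\ZZ/4\ZZ$ with the edges $(i,i+1)$ and $(i,i+2)$.
Let Max own $0$ and $2$, and let Min own $1$ and $3$.
There are seven cycles, with signs
\[
+\colon\ (0,1,2),\ (2,3,0),\ (1,3),\ (0,1,2,3),\qquad
-\colon\ (1,2,3),\ (3,0,1),\ (0,2).
\]
In the union of any two of them, all branching vertices have the same owner.
So with this partition, every subarena inside such a union has a winner from every vertex.

In the whole arena, nobody wins from $0$.
If Max selects $0\to1$, the cycle $(3,0,1)$ is reachable.
If Max selects $0\to2$, then $(0,2)$ or $(1,2,3)$ is reachable, depending on the selection at $2$.
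If Min selects $1\to2$, the cycle $(0,1,2)$ is reachable.
If Min selects $1\to3$, then $(1,3)$ or $(2,3,0)$ is reachable.
\end{example}

\section{Geometry of determined patterns}\label{sec:geometry}

The \emph{cycle polytope} $\mathcal P(G)$ is the set of nonnegative real vectors on $E$ that satisfy flow conservation and have coordinate sum one.
Its vertices are the points $\chi(C)/|C|$, and its faces are the polytopes $\mathcal P(H)$ for subgraphs $H$.
For a face $F$, let $F^+$ be the union of those faces of $F$ whose vertices are all positive cycles.

A realizable pattern arises by cutting $\mathcal P(G)$ with a hyperplane.
We show that the determined patterns are those that behave like such a cut, up to homotopy, on every face.

\begin{theorem}\label{thm:topology}
A cycle pattern is determined if and only if $F^+$ is empty or contractible for every face $F$ of $\mathcal P(G)$.
\end{theorem}

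We identify a polytopal complex with its poset of nonempty faces, and we use two standard tools \cite[Section~10]{Bj}.
First, two order-preserving maps between posets are homotopic if one is pointwise below the other.
Second, by Quillen's fibre theorem, an order-preserving map $\pi$ of finite posets is a homotopy equivalence if all sets $\{p:\pi(p)\ge q\}$ are contractible, or if all sets $\{p:\pi(p)\le q\}$ are contractible.

For a function $f$ on a product, let $\Delta(f)$ be the poset of its positive boxes.
It is a subcomplex of a product of simplices.
The following fact belongs to the theory of lopsided sets; see \cite{CM} and its references.
We prove it from our definition.

\begin{lemma}\label{lem:contractible}
If $f$ is lopsided, then $\Delta(f)$ is empty or contractible.
\end{lemma}
\begin{proof}
We use induction on the number of factors, the case of no factors being trivial.
Fix a coordinate $i$.
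On the product of the other factors, put $g(y)=+$ exactly when $f(a,y)=+$ for some $a\in A_i$.

Take any box $Q$ and any partition for $g$, and give $i$ to Max.
The winner for $f$ on $A_i\times Q$ also wins for $g$ on $Q$.
So $g$ is lopsided.

Let $Q\in\Delta(g)$.
On $A_i\times Q$, give $i$ to Max and all other coordinates to Min.
Min does not win, so the set $A(Q)=\{a:\{a\}\times Q\text{ is positive}\}$ is nonempty.

Consider the map $\pi\colon\Delta(f)\to\Delta(g)$ given by $A'\times Q'\mapsto Q'$.
On the set of boxes with $Q'\supseteq Q$, the inclusions
\[
A'\times Q'\ \supseteq\ A'\times Q\ \subseteq\ A(Q)\times Q
\]
give a homotopy from the identity to a constant map.
So $\pi$ is a homotopy equivalence, and the induction hypothesis applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:topology}]
Let $H$ be a strongly connected subgraph with at least one edge, and let $v\in V(H)$.
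We first show that, for every pattern,
\begin{equation}\label{eq:homotopy}
\Delta(f_v)\simeq\mathcal P(H)^+ .
\end{equation}
Map a positive box $Q$ to the face $\mathcal P(Q_v)$, where $Q_v$ is the part of the subgraph $Q$ reachable from $v$.
This is an order-preserving map into $\mathcal P(H)^+$.

Let $\mathcal P(H')$ be a nonempty face in $\mathcal P(H)^+$.
Let $\psi'$ be the pattern on $H$ that is positive exactly on the cycles of $H'$.
The boxes mapped into $\mathcal P(H')$ are exactly the positive boxes for $\psi'$ and the start vertex $v$.
There is at least one, since $H$ is strongly connected.
The pattern $\psi'$ is realized by weight $1$ on $H'$ and weight $-|V|$ elsewhere, so it is determined.
By Lemma~\ref{lem:contractible} these boxes form a contractible poset, and \eqref{eq:homotopy} follows.

Now let $\psi$ be determined.
Every nonempty face $F$ is the join of faces $\mathcal P(H_1),\dots,\mathcal P(H_t)$ with the $H_i$ disjoint and strongly connected.
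Then $F^+$ is the join of the complexes $\mathcal P(H_i)^+$.
Each of these is empty or contractible by \eqref{eq:homotopy} and Lemma~\ref{lem:contractible}, and hence so is $F^+$.

If $\psi$ is not determined, take an obstruction $H$.
Its function $f$ is even and not constant.
So $\Delta(f)$ is nonempty, and $Q\mapsto-Q$ pairs off its cells.
Its Euler characteristic is therefore even.
By \eqref{eq:homotopy}, the complex $\mathcal P(H)^+$ is neither empty nor contractible.
\end{proof}

\section{Complexity questions for determinacy}\label{sec:complexity}

\subsection{Recognizing determined patterns}

A pattern can be given as a list of all cycles with their signs.
It can also be given, as in \cite{LMS}, by a Boolean circuit with input $\chi(C)$.

\begin{corollary}\label{cor:recognition}
Given a list of all $N$ cycles and their signs, determinacy can be decided in time $O(N^4|E|)$.
For a pattern given by a Boolean circuit, the problem lies in $\Pi_2^P$ and is coNP-hard.
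\end{corollary}
\begin{proof}
The vector $\chi(C_1)+\chi(C_2)$ has a mixed decomposition exactly when $\chi(C)+\chi(D)\le\chi(C_1)+\chi(C_2)$ for some positive cycle $C$ and some negative cycle $D$.
Both upper bounds now follow from the exchange axiom.

For hardness we use the construction of \cite[Section~3.1]{LMS}.
Take a simple undirected graph on at least three vertices, direct each edge both ways, and make exactly the Hamiltonian cycles positive.
If there is no Hamiltonian cycle, the pattern is constant and hence determined.
Otherwise the two orientations of a Hamiltonian cycle form an obstruction of type (I).
\end{proof}

\subsection{Payoffs without ties}

A \emph{cycle payoff} is a function $\varphi\colon\Cs\to\RR$.
Min pays Max the payoff of the cycle that is reached.
We call $\varphi$ \emph{determined} if $\max_\sigma\min_\tau$ and $\min_\tau\max_\sigma$ of this amount agree in every subarena and from every vertex.

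For $t\in\RR$, let $\psi_t$ be the pattern that is positive exactly where $\varphi\ge t$.
Then $\varphi$ is determined exactly when all $\psi_t$ are.
So Theorem~\ref{thm:main} also characterizes determined payoffs.
This includes the patterns of \cite{LMS} when $0$ is treated as a draw.

If $\varphi$ is injective, there is a simpler condition.
Let $C\ne D$ be cycles with a common vertex, and let $u$ be a common vertex that they leave by different edges.
Follow $D$ from $u$ until it first returns to $C$, and then, unless this happens at $u$, follow $C$ back to $u$.
We call the resulting cycle a \emph{detour} of $C$ along $D$.
There are at most $|V|$ such detours.

\begin{theorem}\label{thm:payoffs}
An injective cycle payoff $\varphi$ is determined if and only if the following holds.
For all cycles $C\neq D$ with a common vertex, there is a detour $C'$ of $C$ along $D$ such that $\varphi(C')-\varphi(C)$ and $\varphi(D)-\varphi(C)$ have the same sign.
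\end{theorem}
\begin{proof}
The profiles of $C\cup D$ form a cube.
There is a unique profile $s$ containing $C$, and $-s$ contains $D$.
Let $s^u$ be obtained from $s$ by changing the coordinate $u$.
From any vertex of $C$, the profile $s^u$ leads to the detour at $u$.

Let $\varphi$ be determined.
Then so is $-\varphi$, by exchanging the players, and we may assume that $\varphi(D)>\varphi(C)$.
Consider $\psi_t$ for $t=\varphi(C)$, and let $v$ be a common vertex of $C$ and $D$.
We have $f_v(s)=f_v(-s)=+$.
Lemma~\ref{lem:grow} with $Z=\emptyset$ gives a vertex $u$ with $f_v(s^u)=+$.
The detour $C'$ at $u$ satisfies $\varphi(C')\ge\varphi(C)$, and the inequality is strict by injectivity.

Conversely, assume the detour condition, and suppose that some $\psi_t$ has an obstruction.

Suppose that it has type (I).
Name its two distinguished cycles $C,D$ so that $\varphi(C)<\varphi(D)$ if they are positive, and $\varphi(C)>\varphi(D)$ if they are negative.
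Since $k\ge2$, we have $s^u\neq\pm s$ for all $u$.
So every detour of $C$ along $D$ has the sign opposite to that of $C$.
Its payoff and $\varphi(D)$ then lie on opposite sides of $\varphi(C)$, a contradiction.

Suppose that it has type (II).
Its cycles are the points of a cube, and the detours of $s$ along $s'$ are the points $s^u$ with $s_u\ne s'_u$.
We count faces as for unimodal numberings of simple polytopes \cite{Ka,WH}.
Put $U(s)=\{u:\varphi(s^u)>\varphi(s)\}$.
By the detour condition, $s$ minimizes $\varphi$ on the $Z$-face through $s$ exactly when $Z\subseteq U(s)$.
It also shows that $U(s)=\emptyset$ only at the maximizer of $\varphi$ on the cube, which is a positive point.
Grouping the positive faces by their minimizers, we find that their number is
\[
\sum_{s\colon\varphi(s)\ge t}2^{|U(s)|},
\]
which is odd.
But $Q\mapsto-Q$ pairs off the positive faces, a contradiction.
\end{proof}

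\begin{corollary}
Let $\varphi$ be an integer cycle payoff given by a Boolean circuit.
Deciding whether $\varphi$ is injective and determined is coNP-complete.
The problem remains coNP-hard when $\varphi$ is promised to be injective.
\end{corollary}
\begin{proof}
A negative answer is certified by two distinct cycles with equal payoff, or by two cycles violating the detour condition.
Both certificates can be checked in polynomial time.

For hardness, let $\Phi$ be a formula in $\ell$ variables.
Encode the cycles of the necklace with $\ell+2$ vertices as pairs $(x,y)\in\{0,1\}^\ell\times\{0,1\}^2$, and put
\[
\varphi(x,y)=4\sum_{i=1}^{\ell}2^{i-1}x_i+g_x(y).
\]
If $x$ does not satisfy $\Phi$, let $g_x(y)=2y_1+y_2$.
Otherwise let $g_x$ map $00,11,01,10$ to $0,1,2,3$, respectively.
Then $\varphi$ is injective.

If $\Phi$ is unsatisfiable, then $\varphi$ is affine and satisfies the detour condition.
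If $x$ satisfies $\Phi$, then $C=(x,11)$ and $D=(x,00)$ violate it.
\end{proof}

\section{Discussion and further thoughts}\label{sec:discussion}

The parity-realizable and realizable patterns of \cite{LMS} and the determined patterns form a strictly increasing chain of classes.
Each now has a combinatorial description in which no game is mentioned.
For the largest class, the description involves only unions of two cycles.

Corollary~\ref{cor:recognition} leaves a gap, which we closed only for payoffs without ties.

\begin{question}
Is determinacy of a cycle pattern given by a Boolean circuit in coNP?
\end{question}

Example~\ref{ex:fixed} shows that a fixed division of the vertices admits minimal games without a winner that are not on our list.

\begin{question}
What are the minimal subarenas without a winner when the partition is fixed?
Is each of them a union of a bounded number of cycles?
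\end{question}

\end{document}
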